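\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\opt}{\operatorname{opt}}

\begin{document}

\title{Maximizing Barber's bipartite modularity is as hard as exhaustive search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barber's bipartite modularity measures the quality of communities in a network with two kinds of vertices. Miyauchi and Sukegawa~[Optim. Lett. \textbf{9}, 897 (2015)] proved that its maximization is NP-hard. If one side of the network has $r$ vertices, exhaustive search finds an optimal division among $r^r$ candidates, an optimal division into at most $k$ communities among $k^r$ candidates, and a $(1-\epsilon)$-approximation among $\lceil 1/\epsilon\rceil^r$ candidates. We prove matching conditional lower bounds. Under the Strong Exponential Time Hypothesis, the exponents of the first two bounds cannot be reduced by any constant factor, for any fixed $k\ge2$, even for unweighted networks. Under the gap version of the hypothesis, the same holds for the third bound on weighted networks as $\epsilon\to0$. We also show that, for unweighted networks, the problem is NP-hard for every $k\ge2$ and NP-hard to approximate within a constant additive error.
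\end{abstract}

\maketitle

\section{Introduction}

Networks are a common description of biological, social, and technological systems, and dividing a network into communities is often the first step in analyzing it. The usual way to do so is to maximize the \textit{modularity} of Newman and Girvan~\cite{NG}. Brandes \textit{et al.}~\cite{Brandes} showed that this task is NP-hard, even with two communities. Later work established APX-hardness~\cite{DD}, excluded every constant approximation ratio~\cite{DLT}, examined structural parameters~\cite{MeSk}, and gave algorithms with bounded additive error~\cite{DLT,KMM,GM}.

Many networks, such as those of plants and pollinators or of products and customers, are bipartite: each edge joins a red vertex to a blue vertex. For a bipartite network with $n$ vertices and $m$ edges, Barber~\cite{Barber} defined the \textit{bipartite modularity} of a division $\mathcal{C}$ as
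\begin{equation*}
Q_b(\mathcal{C})=\sum_{C\in\mathcal{C}}\left(\frac{m_C}{m}-\frac{R_CB_C}{m^2}\right).
\end{equation*}
Here $m_C$ counts the edges inside $C$, and $R_C$ and $B_C$ are the total degrees of its red and blue vertices.

Less is known about the complexity of this function. Miyauchi and Sukegawa~\cite{MS} proved that maximizing it is NP-hard, by a reduction from 3-PARTITION. They suggested going beyond NP-hardness, and named the case of two communities and APX-hardness as examples. Kawase, Matsui, and Miyauchi~\cite{KMM} gave an additive approximation algorithm. For weighted networks and two communities, the problem amounts to computing the cut norm of a matrix with zero row and column sums, whose approximability in polynomial time is well studied~\cite{AN,RS}. These results do not determine how long an exact or nearly exact algorithm must run.

The natural measure for this question is the number $r$ of vertices on the smaller side, which we take to be red. Once the red vertices are divided, each blue vertex can choose its community independently, as Barber observed. The problem can therefore be solved in time $r^rn^{O(1)}$, or in time $k^rn^{O(1)}$ if at most $k$ communities are allowed. Since dynamic programming over all vertex subsets takes only $2^{O(n)}$ time, one might hope for $2^{O(r)}n^{O(1)}$.

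We show that exhaustive search is essentially the best possible. An algorithm with running time $r^{cr}n^{O(1)}$, or $k^{cr}n^{O(1)}$ for a single fixed $k\ge2$, would solve MAX-SAT with $N$ variables and polynomially many clauses of any width in time $2^{(c+o(1))N}$ (Theorem~\ref{thm:exact}). For $c<1$, this contradicts the Strong Exponential Time Hypothesis (SETH)~\cite{IP}. We then show that, under the gap version of SETH, the cost of a $(1-\epsilon)$-approximation on weighted networks is $(1/\epsilon)^{(1\pm o(1))r}$ as $\epsilon\to0$, up to polynomial factors. For unweighted networks, additive error $\epsilon$ costs at least $(1/\epsilon)^{(1/2-o(1))r}$ (Theorem~\ref{thm:approx}). The reductions also give NP-hardness for every $k\ge2$ and NP-hardness of additive approximation. They thus imply the theorem of Ref.~\cite{MS} and cover both of the extensions named there.

Several ingredients are borrowed. As in Refs.~\cite{Brandes,MS}, we fix the communities in advance with gadgets of large total degree. Packing Boolean variables into one variable with a large domain is standard~\cite{Traxler,LMS1}, and lower bounds of the form $2^{\Omega(r\log r)}$ were developed by Lokshtanov, Marx, and Saurabh~\cite{LMS2}. Sums of absolute values, which arise here for $k=2$, were used to encode clauses in lattice problems~\cite{BGS}. The difficulty specific to our setting is that a blue vertex cannot tell its neighbors apart, while the red vertices cannot be duplicated without changing the exponent. We resolve it with a batch code~\cite{IKOS} of rate close to one.

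\section{SETH-hardness}

Networks are simple and unweighted unless stated otherwise, and logarithms have base 2. We write $[\,\cdot\,]$ for the indicator of a condition. For $k\in\{2,3,\dots,\infty\}$, let $Q_k^*$ be the largest value of $Q_b$ over divisions into at most $k$ communities, and put $Q^*=Q^*_\infty$.

\begin{problem}[$k$-BIMODULARITY]
Given a bipartite network and a rational number $\tau$, decide whether $Q_k^*\ge\tau$.
\end{problem}

The case $k=\infty$ is the problem BIMODULARITY of Ref.~\cite{MS}. Our reductions start from the following problem.

\begin{problem}[MAX-SAT]
Given a formula $\varphi$ in conjunctive normal form with $N$ variables and $M=N^{O(1)}$ clauses, compute the largest number $\opt(\varphi)$ of clauses satisfied by one assignment.
\end{problem}

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT cannot be solved in time $O(2^{cN})$. SETH states that, for every $c<1$, there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{cN})$~\cite{IP}.

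We first record the upper bounds. Let $S_j$ be the set of neighbors of a blue vertex $j$. For a partition $P$ of the red vertices, put
\begin{equation}\label{eq:U}
U(P)=\sum_{j\text{ blue}}\ \max_{C\in P}\left(|S_j\cap C|-\frac{|S_j|R_C}{m}\right).
\end{equation}
The first part of the next lemma is Barber's observation. The second is known for the standard modularity~\cite{DD,DT}.

\begin{lem}\label{lem:search}
The number $mQ_k^*$ is the maximum of $U(P)$ over partitions with at most $k$ parts. Moreover, $Q_k^*\ge(1-1/k)Q^*$.
\end{lem}

\begin{proof}
With $A$ the adjacency matrix and $d$ the degrees, $mQ_b$ is the sum of $A_{ij}-d_id_j/m$ over the red--blue pairs that share a community. Thus a blue vertex placed with $C$ contributes the term for $C$ in Eq.~\eqref{eq:U}, and it contributes zero in a community without red vertices. Its terms sum to zero over $C\in P$, so their maximum is nonnegative. This proves the first claim.

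For the second, send each community of an optimal division to one of $k$ classes, independently and uniformly. The numbers $A_{ij}-d_id_j/m$ sum to zero, so the pairs in different communities have total $-mQ^*$. Each such pair is joined with probability $1/k$, and the expected modularity is $(1-1/k)Q^*$.
\end{proof}

This gives the three running times in the abstract. The proof also applies to weighted networks, where numbers of edges are replaced by total weights.

For a nonempty set $S$ of red vertices, define
\begin{equation*}
h_S(P)=\max_{C\in P}|S\cap C|.
\end{equation*}
We give two constructions that turn sums of these functions into bipartite modularity.

In the first construction, the red vertices are $K$ \textit{anchors} and a set of \textit{elements}. Each element $x$ has a nonempty set $\Gamma_x$ of anchors, called its domain, with $|\Gamma_x|+1\le K/4$. We are also given $J\ge1$ nonempty sets of red vertices, called \textit{tests}, possibly with repetitions. Each test has at most $K/4$ members, of which at most $s$ are elements, where $s\ge1$. A partition is \textit{legal} if every part contains exactly one anchor and every element lies with an anchor of its domain. Let $F(P)$ be the sum of $h_S(P)$ over the tests, and let $F^*$ be its maximum over legal partitions. For an integer $T\ge40s^2KJ$, we build a network as follows.
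\begin{description}
\item[Step 1] For each test $S$, add a blue vertex with neighborhood $S$.
\item[Step 2] For each element $x$, add $3e_x$ blue vertices with neighborhood $\{x\}\cup\Gamma_x$, where $e_x$ is the number of tests containing $x$. Call them the \textit{guards} of $x$.
\item[Step 3] Attach blue leaves to each anchor until its degree is $T$.
\end{description}

\begin{lem}\label{lem:anchor}
This network has $m\le2KT$ edges, and
\begin{equation*}
|mQ^*-U_0-F^*|\le 16s^2J^2/T
\end{equation*}
for a number $U_0$ computable in time polynomial in its size.
\end{lem}

\begin{proof}
Put $H=4sJ$. Steps 1 and 2 add at most $H$ blue vertices, and the total degree of the elements is $D=4\sum_xe_x\le H$. Hence $m=KT+D\le2KT$. Each anchor $a$ has $L_a\in[T-H,T]$ leaves, and $T-H\ge T/2$. A leaf of an anchor in part $C$ contributes $1-R_C/m$ to $U(P)$. Put $\Lambda=\sum_aL_a(1-T/m)$.

Suppose that the largest number of anchors in a part of $P$ is $t\ge2$. Each blue vertex from Steps 1 and 2 contributes at most $t+s$, so
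\begin{equation*}
U(P)\le\Lambda-t(t-1)\frac{(T-H)T}{m}+H(t+s)
\le\Lambda-\frac{tT}{4K}+H(t+s)<\Lambda-H.
\end{equation*}
The last inequality uses $T/(4K)>2sH$ and $t+s+1\le2ts$. A partition that separates the anchors has value at least $\Lambda-TD/m\ge\Lambda-H$ from the leaves alone. We may therefore assume that $P$ separates the anchors.

Call an element \textit{free} if its part has no anchor, and let $D_f$ be the total degree of the free elements. The leaves contribute between
\begin{equation*}
\Lambda-\frac{TD}{m}\qquad\text{and}\qquad \Lambda-\frac{TD}{m}+\frac{D_f}{K}+\frac{H^2}{m}.
\end{equation*}
Consider a blue vertex from Steps 1 and 2 with neighborhood $S$, and note that $|S|T/m\le1/4$. It contributes at least $h_S(P)-|S|(T+D)/m$. If $S$ has no free element, it contributes at most $h_S(P)-|S|T/m$, because the terms of parts without an anchor are nonpositive. Otherwise it exceeds this bound by at most $1/4$, and this happens for at most $D_f$ blue vertices.

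Let $F'(P)=\sum_Sh_S(P)$ and $U_1=\Lambda-(D+\sum_S|S|)T/m$, where both sums range over tests and guards. Since $K\ge4$, the estimates above give
\begin{equation}\label{eq:sandwich}
F'(P)-\frac{H^2}{T}\le U(P)-U_1\le F'(P)+\frac{D_f}{2}+\frac{H^2}{T}.
\end{equation}

Call an element \textit{misplaced} if it does not lie with an anchor of its domain, and let $e'$ be the sum of $e_x$ over these elements. A guard has $h_S=1$ if its element is misplaced, and $h_S=2$ otherwise. Hence $F'(P)=F(P)+6\sum_xe_x-3e'$. Moving all misplaced elements into their domains gives a legal partition and decreases $F$ by at most $e'$, so $F(P)\le F^*+e'$. Also $D_f\le4e'$. Therefore
\begin{equation*}
F'(P)+D_f/2\le F^*+6\sum_xe_x.
\end{equation*}
An optimal legal partition attains equality and has $D_f=0$. The claim follows from Eq.~\eqref{eq:sandwich} with $U_0=U_1+6\sum_xe_x$.
\end{proof}

The second construction is for finite $k$, and it permits negative coefficients. A partition is \textit{balanced} if it has $k$ parts of equal size.

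\begin{lem}\label{lem:balanced}
Let $k$ divide $r$, and let $F=\sum_{1\le|S|\le s}c_Sh_S$ with integers $|c_S|\le B$. In time polynomial in $B$ and $r^s$, we can construct a network on these $r$ red vertices and a number $U_0$ such that $mQ_k^*-U_0$ is the maximum of $F$ over balanced partitions.
\end{lem}

\begin{proof}
For every set $S$ with $1\le|S|\le s$, add $c_S+B$ blue vertices with neighborhood $S$. Let $E$ be their total degree. Attach leaves until every red vertex has degree $T=2rE+1$. Then $R_C/m=|C|/r$.

If every red vertex had $T$ leaves, these would contribute $T(r-\sum_C|C|^2/r)$ to $U(P)$. The $E$ missing leaves account for an amount in $[0,E]$, and so do the other blue vertices. Hence $U(P)$ is within $E$ of this quantity. Among partitions with at most $k$ parts, the integer $\sum_C|C|^2$ is minimized exactly by the balanced ones. As $T/r>2E$, every maximizer of $U$ is balanced.

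For a balanced partition,
\begin{equation*}
U(P)=(rT-E)+F(P)+B\sum_{1\le|S|\le s}h_S(P)-\frac mk.
\end{equation*}
By symmetry, the sum over $S$ is the same for all balanced partitions. It can be computed from any one of them.
\end{proof}

The next lemma supplies the batch code. It lets us read the value of an element indirectly, in many disjoint ways. Elements will have \textit{types}, and a set is \textit{rainbow} if its members have distinct types.

\begin{lem}\label{lem:code}
Let $b\ge1$ be an integer and $p\ge b^2$ a prime. A set of $n_0$ elements can be extended to at most $(n_0+p^4)(1+b^2/p)$ elements, of $g=p^4+b^2$ types, with a family of rainbow sets of size $p+1$, called checks, such that the following hold.
\begin{enumerate}
\item[(i)] For every $\kappa\ge2$, each labeling of the original elements by $\Z_\kappa$ extends to a labeling in which every check has sum zero.
\item[(ii)] For every list $x_1,x_2,\dots$ of at most $b$ original elements, possibly with repetitions, there are checks $L_i\ni x_i$ such that no two of the sets $L_i\setminus\{x_i\}$ have a type in common.
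\end{enumerate}
All these objects can be found in time polynomial in $n_0$ and $p$.
\end{lem}

\begin{proof}
Add fewer than $p^4$ elements and arrange all elements in copies of $\mathbb{F}_p^4$. The type of an element is its position in its copy. Choose $b^2$ directions of the form $(1,z,z^2,z^3)$ with distinct $z\in\mathbb{F}_p$. Any four or fewer of them are linearly independent. For each line in one of these directions, in each copy, add a new element whose type is that direction. The line and this element form a check. Each new element lies in only one check, which proves (i).

For (ii), consider two entries of the list. If the difference of their positions is a combination of two distinct directions with both coefficients nonzero, forbid these two directions. By independence there is at most one such pair of directions. At most $b(b-1)$ directions are forbidden in total, so we can give the entries distinct directions $v_i$ that are not forbidden. Let $L_i$ be the check through $x_i$ in direction $v_i$.

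The new elements of these checks have distinct types. If $L_i\setminus\{x_i\}$ and $L_j\setminus\{x_j\}$ shared a position, the positions of $x_i$ and $x_j$ would differ by $\lambda v_i-\mu v_j$ with $\lambda,\mu\ne0$. Then $v_i$ would be forbidden, a contradiction.
\end{proof}

We call a labeling $f$ \textit{consistent} if every check has sum zero. In that case
\begin{equation}\label{eq:read}
f(x_i)=-\sum_{y\in L_i\setminus\{x_i\}}f(y).
\end{equation}

We also need a way to make an unknown labeling nearly uniform.

\begin{lem}\label{lem:shift}
Let elements with nonnegative weights of total $D$ be labeled by $\Z_\kappa$ and split into chunks of weight at most $\Delta$. For each chunk, add one uniformly random member of $\Z_\kappa$ to all its labels, independently between chunks. If $w_\alpha$ is the resulting weight with label $\alpha$, then $\mathbb{E}\sum_\alpha(w_\alpha-D/\kappa)^2\le\Delta D$.
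\end{lem}

\begin{proof}
The vector $(w_\alpha)$ has mean $D/\kappa$ in each coordinate and is a sum of independent vectors, one per chunk. The Euclidean norm of each vector is at most the weight of its chunk. The total variance is thus at most the sum of the squared chunk weights, which is at most $\Delta D$.
\end{proof}

We now give the two reductions. Call a formula \textit{narrow} if it has $M=N^{O(1)}$ nonempty clauses, each with at most $q=\lceil\log^2N\rceil$ literals. Quasi-polynomial means $2^{(\log N)^{O(1)}}$, and $N$ is assumed to be large.

\begin{lem}\label{lem:infinite}
Given a narrow formula $\varphi$ and an integer $z$, we can construct in quasi-polynomial time an instance of $\infty$-BIMODULARITY with $r\le(1+o(1))N/\log N$ that is a yes-instance if and only if $\opt(\varphi)\ge z$.
\end{lem}

\begin{proof}
Put $b=q$, choose a prime $p=\Theta(b^2\log N)$, and set
\begin{equation*}
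g=p^4+b^2,\qquad \ell=\left\lfloor\log\frac{N}{g\log^2N}\right\rfloor=(1-o(1))\log N,\qquad\kappa=2^\ell.
\end{equation*}
Split the variables into $n_0=\lceil N/\ell\rceil$ blocks of at most $\ell$ variables. Represent each block by an element whose label in $\Z_\kappa$, read in binary, is an assignment to the block. Apply Lemma~\ref{lem:code}, which gives $(1+o(1))N/\log N$ elements.

For each clause, apply part (ii) of that lemma to the elements holding its variables. The union $Y$ of the sets $L_i\setminus\{x_i\}$ is rainbow. Associate with the clause the function of the labels on $Y$ that equals 1 if the right-hand sides of Eq.~\eqref{eq:read} encode an assignment satisfying the clause, and 0 otherwise. Associate with each check $M+1$ copies of the indicator that its sum is zero. Let $\Psi$ be the sum of all these functions. Every maximizer of $\Psi$ is consistent, so $\max\Psi$ is $\opt(\varphi)$ plus a known constant. Each summand depends on a rainbow set of at most $s=(q+1)p$ elements.

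Introduce an anchor $(i,\alpha)$ for each type $i$ and each $\alpha\in\Z_\kappa$, so that $K=g\kappa\le N/\log^2N$. The domain of an element consists of the anchors of its type. Legal partitions then correspond to labelings $f$.

Let $\psi$ be a summand of $\Psi$, depending on elements $y_1,\dots,y_t$ of distinct types $i_1,\dots,i_t$. For $\alpha\in\Z_\kappa^t$, consider the test
\begin{equation*}
S_\alpha=\{y_1,\dots,y_t\}\cup\{(i_1,\alpha_1),\dots,(i_t,\alpha_t)\}.
\end{equation*}
On legal partitions,
\begin{equation*}
h_{S_\alpha}=2-\prod_{j=1}^t[f(y_j)\ne\alpha_j].
\end{equation*}
These products are the entries of $W=(E-I)^{\otimes t}$, where $E$ is the $\kappa\times\kappa$ all-ones matrix. The matrix $W$ has constant row sums. Also $(\kappa-1)^sW^{-1}$ is integral, because $(E-I)(E-(\kappa-1)I)=(\kappa-1)I$. Take $\mu_\alpha$ copies of $S_\alpha$, where
\begin{equation*}
\mu=B\mathbf{1}-(\kappa-1)^sW^{-1}\psi
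\end{equation*}
and the integer $B=\kappa^{O(s)}$ makes all entries positive. Then $\sum_\alpha\mu_\alpha h_{S_\alpha}$ equals $(\kappa-1)^s\psi$ plus a known constant.

Doing this for every summand gives a quasi-polynomial number $J$ of tests. Both $2s$ and $\kappa+1$ are at most $K/4$, so Lemma~\ref{lem:anchor} applies with $T=50s^2KJ^2$. Up to a known constant and an error smaller than $1/3$, the number $mQ^*$ equals $(\kappa-1)^s\opt(\varphi)$. We choose $\tau$ midway between the values corresponding to $z-1$ and $z$.
\end{proof}

For fixed $k$, we cannot afford a separate domain for each type. We use the checks instead to simulate multiplicities.

\begin{lem}\label{lem:finite}
Fix a finite $k\ge2$. Given a narrow formula $\varphi$ and an integer $z$, we can construct in quasi-polynomial time polynomially many instances of $k$-BIMODULARITY with $r\le(1+o(1))N/\log k$, at least one of which is a yes-instance if and only if $\opt(\varphi)\ge z$. If the clauses have at most three literals and the bound on $r$ is dropped, one instance constructed in polynomial time suffices.
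\end{lem}

\begin{proof}
Split the variables into blocks of at most $\ell=\lceil\log N\rceil$ variables, all but one of them full. Encode each block by $\lceil\ell/\log k\rceil$ elements with labels in $\Z_k$, using any surjection onto its assignments. This takes $n_0=(1+o(1))N/\log k$ elements. Each clause is a function of $q'=q\ell$ of them, where we add irrelevant elements if necessary. Apply Lemma~\ref{lem:code} with $b=kq'$ and a prime $p=\Theta(b^2\log N)$. This gives $n_1=(1+o(1))n_0$ elements.

We first express the clauses through sums of labels. The Ramanujan sum $\chi(v)=\sum_{j\in\Z_k^\times}e^{2\pi\mathrm{i}jv/k}$ is an integer for every $v\in\Z_k$. By orthogonality of characters, for $y,a\in\Z_k^{q'}$,
\begin{equation*}
\sum_{\alpha\in\Z_k^{q'}}\chi(\langle\alpha,y-a\rangle)=\lambda\,[y=a],\qquad\text{where }\lambda=\chi(0)k^{q'}>0.
\end{equation*}
Thus $\lambda$ times the indicator of a clause is a sum of integer-valued functions of linear forms $\sum_i\alpha_if(x_i)$, with $0\le\alpha_i<k$. Apply Lemma~\ref{lem:code}(ii) to the list in which $x_i$ appears $\alpha_i$ times. The resulting sets are disjoint. By Eq.~\eqref{eq:read}, the linear form equals $-\sum_{y\in Y}f(y)$ on consistent labelings, where $Y$ is their union.

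Consequently, on consistent labelings, $\lambda$ times the number of satisfied clauses is a constant plus an integer combination of indicators
\begin{equation}\label{eq:sum}
\Bigl[\sum_{y\in Y}f(y)=v\Bigr],\qquad 1\le|Y|\le t:=(b+1)p.
\end{equation}
Add, for each check, the indicator that its sum is zero, with a coefficient exceeding twice the total absolute value of the previous coefficients. The resulting function $\Psi$ is maximized only by consistent labelings. Hence $\max\Psi$ is $\lambda\opt(\varphi)$ plus a known constant.

Next we arrange for a balanced maximizer. Split the elements into $u=\lceil\log N\rceil$ chunks of size at most $\lceil n_1/u\rceil$. For each of the $k^u$ labelings $\sigma$ that are constant on chunks, put $\Psi_\sigma(f)=\Psi(f-\sigma)$. This is again a combination of indicators~\eqref{eq:sum}, and it has the same maximum. By Lemma~\ref{lem:shift}, some $\Psi_\sigma$ has a maximizer that uses each label at most
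\begin{equation*}
Z=\left\lceil n_1/k+\sqrt{n_1\lceil n_1/u\rceil}\right\rceil=(1+o(1))n_1/k
\end{equation*}
times. Add $kZ-n_1$ elements on which nothing depends. That maximizer extends to one using each label exactly $Z$ times.

Finally, we express $\Psi_\sigma$ by the functions $h_S$. Add $k$ groups of $t+1$ red vertices, indexed by $\Z_k$, so that $r=k(Z+t+1)$. Call a balanced partition \textit{proper} if each group lies within one part and different groups lie in different parts. Proper partitions correspond to labelings that use each label $Z$ times.

For every integer vector $v=(v_c)_{c\in\Z_k}$,
\begin{equation}\label{eq:diff}
\sum_{I\subseteq\Z_k}(-1)^{|I|+1}\max_c\bigl(v_c+[c\in I]\bigr)=[\text{all $v_c$ are equal}].
\end{equation}
Indeed, let $I_0$ be the set of largest coordinates. The maximum equals $\max_cv_c+1-[I\cap I_0=\emptyset]$, so the left-hand side is $\sum_{I\subseteq\Z_k\setminus I_0}(-1)^{|I|}$.

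Let $\nu_c$ be the number of members of $Y$ with label $c$, and let $(a_c)$ be nonnegative integers with sum $|Y|$. Let $S_I$ consist of $Y$ and $t-a_c+[c\in I]$ vertices from each group $c$. On proper partitions,
\begin{equation*}
h_{S_I}=\max_c\bigl(t+\nu_c-a_c+[c\in I]\bigr).
\end{equation*}
Since $\nu$ and $a$ have the same sum, Eq.~\eqref{eq:diff} gives $\sum_I(-1)^{|I|+1}h_{S_I}=[\nu=a]$. Each indicator~\eqref{eq:sum} is a sum of at most $(t+1)^k$ such indicators. Thus, up to a constant, $\Psi_\sigma$ agrees on proper partitions with an integer combination $F_\sigma$ of functions $h_S$ with $|S|\le s:=t+k(t+1)$.

Choose an integer $B'$ exceeding $2s$ times the total absolute value of the coefficients of $F_\sigma$. Add $B'h_{\{v,v'\}}$ for each pair of vertices in one group, and subtract it for each pair in different groups. Since $h_{\{v,v'\}}$ is 2 if the pair shares a part and 1 otherwise, every balanced maximizer is now proper.

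Apply Lemma~\ref{lem:balanced} for each $\sigma$. Up to a known constant, $mQ_k^*$ is at most $\lambda\opt(\varphi)$ in every resulting network, with equality in at least one. This determines the thresholds. The construction is quasi-polynomial, because $s$ is polylogarithmic and all coefficients are quasi-polynomial.

For the last claim, take $q=3$ and $\ell=1$, let $p$ be the least prime with $p\ge b^2$, put $Z=n_1$, and use only $\sigma=0$. Then $s$ is constant and all coefficients are polynomial.
\end{proof}

Our first theorem follows from these two reductions.

\begin{thm}\label{thm:exact}
Let $k\in\{2,3,\dots,\infty\}$ and $c>0$. If $k$-BIMODULARITY can be solved in time $\min\{k,r\}^{cr}n^{O(1)}$, then MAX-SAT can be solved in time $2^{(c+o(1))N}$. In particular, no such algorithm with $c<1$ exists under SETH, and BIMODULARITY cannot be solved in time $2^{o(r\log r)}n^{O(1)}$ under ETH. Moreover, $k$-BIMODULARITY is NP-complete for every finite $k\ge2$.
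\end{thm}

\begin{proof}
We make the formula narrow by Schuler's branching~\cite{Schuler}, in its form for MAX-SAT~\cite{SST}. We may assume that no clause repeats a variable. While some clause has more than $q$ literals, choose $q$ of them and branch. In the first branch, shorten the clause to these literals. In the second, set them all to false and simplify, discarding empty clauses and recording the number of clauses satisfied. Neither branch increases the optimum, and one of them preserves it.

Along any path, the first branch is taken at most $M$ times and the second at most $N/q$ times. We therefore obtain at most $(M+N+1)^{N/q}=2^{o(N)}$ narrow formulas, which we still regard as having $N$ variables. For each of them and each $z\le M$, apply Lemma~\ref{lem:infinite} or Lemma~\ref{lem:finite}. Every network produced has $n=2^{o(N)}$ and $\min\{k,r\}^r\le2^{(1+o(1))N}$. This gives the stated running time, and the consequences for SETH and ETH follow.

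The value of a division can be computed in polynomial time, so $k$-BIMODULARITY is in NP. For finite $k$, the last part of Lemma~\ref{lem:finite} reduces 3-SAT to it.
\end{proof}

\section{Hardness of approximation}

The reductions above leave only a tiny difference between yes-instances and no-instances. To obtain the dependence on the accuracy, we start from a problem with a gap.

\begin{problem}[GAP-SAT$(q,\eta)$]
Given a formula with $N$ variables and $M$ clauses, each on at most $q$ distinct variables, distinguish the case in which it is satisfiable from the case in which every assignment violates at least $\eta M$ clauses.
\end{problem}

By the PCP theorem~\cite{PCP}, this problem is NP-hard for $q=3$ and some $\eta\in(0,1)$. Gap-ETH~\cite{Dinur,MR} states that, for $q=3$ and some $\eta,c>0$, it cannot be solved in time $2^{cN}M^{O(1)}$. Gap-SETH (see Ref.~\cite{ABGS}) states that, for every $c<1$, the same holds for some $q$ and $\eta>0$.

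Fix $q$ and $\eta\in(0,1)$, and put $g=\lceil8q^2/\eta\rceil$. For a constant integer $\ell\ge1$, put $\kappa=2^\ell$ and $K=g\kappa$. Both of our reductions begin as follows.
\begin{description}
\item[Step 1] Give each variable one of $g$ types so that at most $\eta M/2$ clauses contain two variables of the same type. Delete these clauses.
\item[Step 2] Split the variables of each type into blocks of at most $\ell$ variables, using at most $N/\ell+g$ blocks in total. Make each block an element of that type.
\item[Step 3] Introduce an anchor $(i,\alpha)$ for each type $i$ and each $\alpha\in\Z_\kappa$. Read in binary, $\alpha$ is an assignment to a block of type $i$.
\end{description}
Random types spoil at most $q^2M/(2g)$ clauses in expectation, so the method of conditional expectations carries out Step 1 in polynomial time. Afterwards, every assignment to a no-instance still violates at least $\eta M/2$ clauses. Call $(i,\alpha)$ \textit{good} for a clause if the clause has a literal of type $i$ and assigning $\alpha$ to its block makes this literal true.

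\begin{lem}\label{lem:gap}
There is a constant $\beta>0$, depending only on $q$ and $\eta$, with the following property. For every fixed $\ell$, we can construct in polynomial time an unweighted network with $r\le N/\ell+O(1)$ and a number $\tau$, such that $Q^*\ge\tau$ for yes-instances and $Q^*\le\tau-\beta\kappa^{-2}$ for no-instances.
\end{lem}

\begin{proof}
Let the domain of an element be the anchors of its type. For each remaining clause, take the test consisting of its blocks and its good anchors. In a legal partition, a part contains at most one block of the clause, namely the one with the type of its anchor. The test therefore has $h_S=2$ if the clause is satisfied, and $h_S=1$ otherwise.

Each test has at most $q(1+\kappa/2)\le K/4$ members, and $\kappa+1\le K/4$. Apply Lemma~\ref{lem:anchor} with $s=q$ and $T=40q^2KM$. Its error is at most $0.4M/K\le\eta M/8$. The lower bound on $mQ^*$ for yes-instances thus exceeds the upper bound for no-instances by at least $\eta M/4$. As $m\le80q^2K^2M$, we may take $\beta=\eta/(320q^2g^2)$.
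\end{proof}

With nonnegative integer weights on the edges, we can replace $\kappa^{-2}$ by a relative gap of order $\kappa^{-1}$. By Lemma~\ref{lem:search}, this is the order needed for a tight bound. For a vector $w$, write $w(C)=\sum_{x\in C}w(x)$, and let $\mathbf{1}_x$ denote a unit coordinate vector.

\begin{lem}\label{lem:weighted}
Let $w_1,\dots,w_J$ be rational vectors on a set $X$ with $w_j(X)\ge0$, not all zero. Put $W=\sum_j\|w_j\|_1$ and $F(P)=\sum_j\max_{C\in P}w_j(C)$. In polynomial time we can construct a weighted network with $|X|+1$ red vertices and a number $\lambda>0$ such that
\begin{equation*}
Q^*=\lambda\bigl(2W+\max_PF(P)\bigr),
\end{equation*}
where $P$ ranges over the partitions of $X$. In particular, $0<Q^*\le3\lambda W$.
\end{lem}

\begin{proof}
Add a red vertex $o$, set $w_j(o)=-w_j(X)$, and take the vectors $w_j$ as columns of a matrix. For $x\in X$, let $e_x=\sum_j|w_j(x)|$ and $t_x=\sum_jw_j(x)$, and add the two columns
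\begin{equation*}
(e_x-t_x/2)(\mathbf{1}_x-\mathbf{1}_o),\qquad(e_x+t_x/2)(\mathbf{1}_o-\mathbf{1}_x).
\end{equation*}
All row and column sums now vanish. Clear denominators, and add one positive integer $B$ to all entries to make them nonnegative. Use the result as the matrix of edge weights, with one blue vertex per column. Then $d_id_j/m=B$ for every red--blue pair. Up to a positive factor, $U(P)$ is therefore the sum of $\max_Cw(C)$ over the columns $w$.

The two columns of $x$ contribute $2e_x$ if $x$ and $o$ are separated, and zero otherwise. Moving $x$ from the part of $o$ to a part of its own loses at most $e_x$ on the other columns. Hence $o$ is alone in some optimal partition. Since $w_j(o)\le0\le w_j(X)$, the part $\{o\}$ does not affect the maximum for $w_j$. This proves the formula. The last claim follows from $0\le F\le W$.
\end{proof}

The vectors $a(\mathbf{1}_x+\mathbf{1}_y)$ and $a(\mathbf{1}_x-\mathbf{1}_y)$, for $a>0$, contribute $a\pm a[\text{$x$ and $y$ share a part}]$. Up to a constant, we can thus include in $F$ any reward or penalty for a pair sharing a part. Doing so increases $W$ by twice its absolute value.

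\begin{lem}\label{lem:wgap}
There is a constant $\beta'\in(0,1)$, depending only on $q$ and $\eta$, with the following property. For every fixed $\ell$, in polynomial time we can either decide the instance or construct $O(1)$ weighted networks with $r\le N/\ell+O(1)$, each with a threshold $\tau$. For a yes-instance, one of them has $Q^*\ge\tau$. For a no-instance, all of them have $(1+\beta'/\kappa)Q^*\le\tau$.
\end{lem}

\begin{proof}
Put $\theta=\eta/(24gK)$. At most $q\ell/\theta$ variables occur in more than $\theta M/\ell$ clauses. Branch over their values and simplify. Discard a branch if it has an empty clause, and accept if it has no clause left. For a yes-instance, some branch is satisfiable. For a no-instance, every assignment in every remaining branch violates at least $\eta M/2$ clauses.

Fix a branch, with $M'$ clauses. A block $x$ meets $d_x\le\theta M$ of them. Let $D_i$ be the sum of $d_x$ over blocks of type $i$, so that $\sum_iD_i\le qM$. With $d_x$ as weights, split the blocks of each type greedily into chunks of weight at most $2\theta M$, using at most $q/\theta+g$ chunks in total. We build one network for each $\Z_\kappa$-labeling $\sigma$ that is constant on chunks. In that network, the anchor $(i,\alpha)$ assigns $\alpha-\sigma(x)$ to a block $x$ of type $i$, and good anchors are defined accordingly.

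Let $X$ consist of the blocks and anchors. For each clause, take the vector equal to 1 on its blocks, $1/K$ on its good anchors, and 0 elsewhere. Let $\Phi(P)$ be the sum of $\max_Cw(C)$ over these vectors, minus the following penalties.
\begin{enumerate}
\item[(a)] For each clause, charge 2 for each pair of its blocks that share a part.
\item[(b)] Charge $d_x/K$ whenever a block $x$ shares a part with an anchor of another type.
\item[(c)] For each type $i$ with $D_i>0$, charge
\begin{equation*}
\frac{3D_i}{\kappa^2}\sum_{C\in P}\left((z_{C,i}-j_{C,i})^2+j_{C,i}(j_{C,i}-1)\right).
\end{equation*}
Here $j_{C,i}$ is the number of anchors of type $i$ in $C$, and $z_{C,i}$ is $\kappa/D_i$ times the weight of the blocks of type $i$ in $C$.
\end{enumerate}
Expanding the squares writes (c) as a constant plus terms for pairs. Since $\sum_Cz_{C,i}=\sum_Cj_{C,i}=\kappa$, their coefficients have total absolute value at most $15D_i$ for type $i$. The totals for (a) and (b) are at most $q^2M$ and $qM$. So, up to a known constant, $\Phi$ is a function $F$ as in Lemma~\ref{lem:weighted}, with
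\begin{equation*}
W\le(q+1)M+2(q^2+16q)M\le36q^2M.
\end{equation*}

Suppose that the branch is satisfiable. Keep the anchors apart and place each block with the anchor that encodes its part of a satisfying assignment. Each clause contributes $1+1/K$, and (a) and (b) vanish. By Lemma~\ref{lem:shift}, the average of (c) over $\sigma$ is at most
\begin{equation*}
\sum_{i:D_i>0}\frac{3}{D_i}\cdot2\theta MD_i\le6g\theta M=\frac{\eta M}{4K}.
\end{equation*}
Hence, for some $\sigma$,
\begin{equation}\label{eq:yes}
\max\Phi\ge M'+\frac{M'}{K}-\frac{\eta M}{4K}.
\end{equation}

Now consider a no-instance, any $\sigma$, and any partition. For a block $x$, let $j(x)$ and $j'(x)$ count the anchors in its part that have its own type and another type, respectively. If $j(x)=1$, assign the block as that anchor prescribes. Assign the other blocks arbitrarily.

Fix a clause with vector $w$. A part with none of its blocks has $w(C)\le1$. A part with $t\ge2$ of its blocks has $w(C)\le t+1$ and causes a penalty (a) of $t(t-1)\ge t$. For a part with exactly one of its blocks, $w(C)$ is 1 plus $1/K$ times the number of good anchors there. After penalty (a), the clause therefore contributes at most
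\begin{equation}\label{eq:clause}
1+\frac{[\text{the clause is satisfied}]}{K}+\frac1K\sum_x\bigl(j'(x)+j(x)[j(x)\ge2]\bigr),
\end{equation}
where $x$ ranges over its blocks. Summed over the clauses, the terms with $j'(x)$ equal penalty (b). For $j\ge2$ and $z\ge0$,
\begin{equation*}
(z-j)^2+j(j-1)\ge z^2-2zj+\tfrac32j^2\ge(\sqrt6-2)zj\ge zj/3.
\end{equation*}
Thus penalty (c) is at least $\sum_{x:j(x)\ge2}d_xj(x)/\kappa$, which covers the remaining terms of the sum in Eq.~\eqref{eq:clause}. It follows that
\begin{equation}\label{eq:no}
\max\Phi\le M'+\frac{M'}{K}-\frac{\eta M}{2K}.
\end{equation}

Apply Lemma~\ref{lem:weighted}, and let $\tau$ be the modularity corresponding to the right-hand side of Eq.~\eqref{eq:yes}. For a no-instance, Eq.~\eqref{eq:no} gives $\tau-Q^*\ge\lambda\eta M/(4K)$, while $Q^*\le108\lambda q^2M$.So $\beta'=\eta/(432q^2g)$ suffices.
\end{proof}

We can now state the trade-off between time and accuracy. Below, $O^*$ hides a factor polynomial in the input length.

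\begin{thm}\label{thm:approx}
Fix $q$, $\eta$, and $0<c<c'$. For every sufficiently small constant $\epsilon>0$, each of the following implies that GAP-SAT$(q,\eta)$ can be solved in time $O^*(2^{c'N})$.
\begin{enumerate}
\item[(i)] On weighted networks, a division with $Q_b\ge(1-\epsilon)Q^*$ can be found in time $O^*((1/\epsilon)^{cr})$.
\item[(ii)] On unweighted networks, a division with $Q_b\ge Q^*-\epsilon$ can be found in time $O^*((1/\epsilon)^{cr/2})$.
\end{enumerate}
Thus, for all sufficiently small $\epsilon$, both are impossible for any given $c<1$ under Gap-SETH, and for some $c>0$ under Gap-ETH. Moreover, there is an absolute constant $\epsilon_0>0$ such that approximating $Q^*$ on unweighted networks within additive error $\epsilon_0$, or within ratio $1-\epsilon_0$, is NP-hard.
\end{thm}

\begin{proof}
For (i), choose the largest $\ell$ with $\beta'2^{-\ell}>2\epsilon$. Then $\ell=\log(1/\epsilon)-O(1)$ and $(1-\epsilon)(1+\beta'/\kappa)>1$. Run the algorithm on the networks of Lemma~\ref{lem:wgap}, and accept if some returned division satisfies $(1+\beta'/\kappa)Q_b>\tau$. This decides the instance.

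For (ii), choose the largest $\ell$ with $\beta2^{-2\ell}>\epsilon$, so that $\ell=\frac12\log(1/\epsilon)-O(1)$. The algorithm then separates the two cases of Lemma~\ref{lem:gap}.

In both cases $r\le N/\ell+O(1)$ for fixed $\epsilon$, so the total time is $O^*(2^{c(1+O(1/\ell))N})$. The constant in $O(1/\ell)$ depends only on $q$ and $\eta$. The time is therefore $O^*(2^{c'N})$ once $\epsilon$ is small.

For the last claim, combine the PCP theorem with Lemma~\ref{lem:gap} for $\ell=1$, and take $\epsilon_0<\beta/8$. Since $Q^*\le1$, a ratio of $1-\epsilon_0$ implies an additive error of at most $\epsilon_0$.
\end{proof}

\section{Concluding remarks}

We have strengthened the NP-hardness of maximizing bipartite modularity to tight bounds on the running time. Under SETH, trying all partitions of the smaller side has the optimal exponent, both without a bound on the number of communities and with any fixed bound. Under Gap-SETH, trying all partitions into $\lceil1/\epsilon\rceil$ parts has the optimal exponent, as $\epsilon\to0$, for a $(1-\epsilon)$-approximation on weighted networks.

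One gap remains. For approximation on unweighted networks, the coefficient of $r\log(1/\epsilon)$ in the exponent lies between $1/2$ and $1$ under Gap-SETH, and we have not determined it. The weighted reduction gives anchors much smaller weights than blocks, and we do not know how to imitate this without adding many red vertices.

\end{document}
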